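# Least Squares Autoregression and Akaike's Criteria with Orders Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregression of order $K\to\infty$ is fitted by ordinary least squares to $n\ge K$ responses from an infinite order autoregressive process. The coefficients are absolutely summable. The innovations are i.i.d. with four moments, and need not be Gaussian or have a density. We prove that the estimator is consistent if and only if $K/n\to0$. Its estimation loss is asymptotic to $\sigma^2K/n$ on the whole of that range, and it is of order $K/n$ whenever $K/n$ stays away from one. Under a mild decay condition, AIC and FPE are asymptotically efficient when they search all orders up to a fixed fraction of $n$. Earlier efficiency theorems require the largest order to be $o(\sqrt n)$.

**Key Words:** context length, model selection, random Toeplitz matrix, sample complexity, universality.

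## 1 Introduction

How many lags can least squares learn from one trajectory of length $n$? The classical theory of long autoregressions stops at $\sqrt n$. Berk (1974) assumes $K^3/n\to0$, and Lewis and Reinsel (1985) obtain consistency when $K^2/n\to0$. Shibata (1980) shows that the criteria of Akaike (1969, 1974) are efficient for Gaussian processes if the largest candidate order is $o(\sqrt n)$. This restriction persists in later work, such as Ing and Wei (2005) and Jirak and Köstenberger (2024). The latter authors note that they cannot exclude a minimum of the loss beyond this range. They suggest regularizing the estimator in order to relax the restriction.

Learning theory reaches larger orders, up to logarithmic factors. Yüksel et al. (2025) obtain the rate $K/n$ times a power of a logarithm for finite order autoregressions. Djehiche et al. (2021) need $n\gtrsim K\ln K$ for finite impulse response models, where the regressors are exogenous. There is a real obstacle to going further. Onatski and Kargin (2024) prove that the smallest eigenvalue of the sample covariance matrix tends to zero when $K$ is proportional to $n$, even for Gaussian white noise. By a diagonal argument, this also happens along some sequences $K=o(n)$. Hence the usual proofs, which bound that eigenvalue away from zero, cannot cover all $K=o(n)$.

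We find the exact range of consistency of the unregularized estimator, and we extend the efficiency of Akaike's criteria to orders proportional to $n$. The small eigenvalues turn out to come from rare and narrow frequency bands. In an autoregression the response and the regressors are built from the same variables, so we must also show that the estimator does not concentrate on these bands. We do this for Gaussian innovations by resampling one band at a time, and then remove the Gaussian assumption.

Several tools are borrowed. Sen and Virág (2011) study random Toeplitz matrices through independent Fourier coefficients and an analogy with random Schrödinger operators. Balancing nets against small ball probabilities is standard for matrices with independent entries (Rudelson and Vershynin, 2009). We apply Lindeberg's method to a soft maximum as in Chatterjee (2005). Brailovskaya and van Handel (2024) give general universality results for the spectra of sums of independent matrices.

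Section 2 states the results. Section 3 gives an example in which the best order exceeds $\sqrt n$. Section 4 records what is left open, and Section 5 contains the proofs.

## 2 Estimation Method

The data follow
$$Y_t=\sum_{k=1}^\infty\varphi_kY_{t-k}+\varepsilon_t.\tag{1}$$

**Condition 1.** The process $(Y_t)_{t\in\mathbb Z}$ is the stationary solution of (1), where $\sum_k|\varphi_k|<\infty$ and $1-\sum_k\varphi_kz^k\ne0$ for $|z|\le1$. The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and $\mathbb E\varepsilon_t^4<\infty$.

By Wiener's lemma, $Y_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ with $\sum_j|\psi_j|<\infty$. Let $\mu$ be the uniform probability measure on $[-\pi,\pi]$, and write $\mathbb EY_tY_{t-k}=\int e^{ik\omega}f\,d\mu$. The spectral density $f$ is continuous, and $0<f_-\le f\le f_+<\infty$ for some constants $f_\pm$.

Let $\theta_K\in\mathbb R^K$ hold the coefficients of the best linear predictor of $Y_t$ from $K$ lags. Denote its mean square error by $\sigma_K^2=\sigma^2+\Delta_K$. Then $\Delta_K$ is non-increasing, and
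$$f_-\sum_{k>K}\varphi_k^2\le\Delta_K\le f_+\sum_{k>K}\varphi_k^2.\tag{2}$$
Let $\Gamma=\Gamma_K$ be the covariance matrix of $(Y_{t-1},\dots,Y_{t-K})$, and put $|b|_\Gamma^2=b^T\Gamma b$.

### 2.1 Loss and Consistency

Given $Y_{1-K},\dots,Y_n$, let $\hat\theta_K$ be any measurable minimizer in
$$\hat\sigma_K^2=\min_{b\in\mathbb R^K}\frac1n\sum_{t=1}^n\Big(Y_t-\sum_{k=1}^Kb_kY_{t-k}\Big)^2 .$$
Define
$$Q_n(K)=\Delta_K+|\hat\theta_K-\theta_K|_\Gamma^2,\qquad L_n(K)=\Delta_K+\sigma^2K/n .$$
The loss $Q_n(K)$ is the excess mean square error of the fitted predictor on an independent copy of the process. The quantity $L_n(K)$ is Shibata's approximation to it.

**Theorem 1.** *Suppose that Condition 1 holds, $K\to\infty$ and $K\le n$.*

1. *(Exact Loss) If $K/n\to0$, then $|\hat\theta_K-\theta_K|_\Gamma^2=(1+o_p(1))\sigma^2K/n$. In particular, $Q_n(K)/L_n(K)\to1$ in probability.*
2. *(Proportional Orders) If $\limsup K/n<1$, then $|\hat\theta_K-\theta_K|_\Gamma^2=O_p(K/n)$.*
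3. *(Lower Bound) There is a $c>0$, depending only on the process, such that $|\hat\theta_K-\theta_K|_\Gamma^2\ge cK/n$ with probability tending to one.*

Point 1 needs no relation between $K$, $n$ and the decay of the coefficients beyond $K/n\to0$.

Point 2 applies although the sample covariance matrix may be asymptotically singular. It allows discrete innovations, such as random signs.

Point 3 shows that the range in Point 1 is the exact range of consistency. Indeed, $Q_n(K)$ is comparable to the squared $\ell_2$ distance between $\varphi$ and $\hat\theta_K$ padded with zeros, and so we have the following.

**Corollary 1.** *Under the assumptions of Theorem 1, $\hat\theta_K\to\varphi$ in $\ell_2$ in probability if and only if $K/n\to0$.*

### 2.2 Application to Order Selection

As in Shibata (1980), fit all orders $k\le\bar K$ to the same $n$ responses, and choose
$$\hat k\in\arg\min_{1\le k\le\bar K}\hat\sigma_k^2\,\Pi(k/n).$$
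We require $\Pi(x)\ge1+2x$, and $\Pi(x)=1+2x+o(x)$ as $x\to0$. AIC corresponds to $\Pi(x)=e^{2x}$, FPE to $(1+x)/(1-x)$, and Shibata's criterion to $1+2x$. The choice is called *efficient* if
$$Q_n(\hat k)\Big/\min_{k\le\bar K}Q_n(k)\to1\quad\text{in probability.}$$

**Condition 2.** Infinitely many $\varphi_k$ are non-zero, and $\sum_kk^{2\lambda}\varphi_k^2<\infty$ for some $\lambda>0$.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold, $\bar K\to\infty$ and $\bar K\le n$.*

1. *(Oracle Loss) The ratio $\min_{k\le\bar K}Q_n(k)/\min_{k\le\bar K}L_n(k)$ tends to one in probability.*
2. *(Efficiency of AIC and FPE) There is an absolute constant $\gamma_0>0$ such that $\hat k$ is efficient whenever $\bar K\le\gamma_0n$.*
3. *(Any Fraction of the Sample) For each $\gamma<1$ there is a $C_\gamma$, depending only on $\gamma$, such that $\Pi(x)=1+2x+C_\gamma x^2$ gives an efficient choice whenever $\bar K\le\gamma n$.*

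Point 1 says that no large order does better by chance. Its proof shows that $Q_n$ is minimized at an order where $L_n$ is within a factor $1+o_p(1)$ of its minimum. For the processes considered here, this settles the issue raised by Jirak and Köstenberger (2024).

Point 2 is best possible up to the value of $\gamma_0$. If $\bar K=n$ and the innovations are Gaussian, AIC almost surely picks the interpolating order $n$. This order is inconsistent by Theorem 1.

Point 3 shows that a quadratic term in the penalty extends efficiency to any fraction below one. The term can be chosen without knowledge of the process.

## 3 An Example

Let $\varphi_k=k^{-1/4}/10$ when $k$ is a power of two, and $\varphi_k=0$ otherwise. Then $\sum_k|\varphi_k|<1$, and both conditions hold. By (2), $\Delta_k\asymp k^{-1/2}$. The best order is therefore of size $n^{2/3}$, and its loss is of size $n^{-1/3}$.

By Theorem 2, AIC with $\bar K=\lfloor\gamma_0n\rfloor$ attains this loss, including the constant. Any rule confined to orders below $\sqrt n$ has loss at least of size $n^{-1/4}$. The classical restriction can thus cost a power of $n$.

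## 4 Further Remarks

We have not computed $\gamma_0$, and we give no upper bound on the loss when $K/n\to1$. The loss refers to an independent realization. Forecasting the observed path, as in Ing and Wei (2005), is not covered. Jirak and Köstenberger (2024) allow nonlinear processes with more than eight moments. We need only four moments, but we use the independence of the innovations.

## 5 Proofs

Rescale so that $\sigma=1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ do not depend on $n$ or $K$.

Put $p=K+1$. Let $Z=(y,X)$ be the $n\times p$ matrix with entries $n^{-1/2}Y_{t-k}$, where $1\le t\le n$, $0\le k\le K$, and $y$ is the column $k=0$. We write $X_K$ for $X$ when the order matters. Set
$$G=Z^TZ,\qquad\Sigma=\mathbb EG,\qquad D=G-\Sigma .$$
The eigenvalues of $\Sigma$ and $\Gamma$ lie in $[f_-,f_+]$. Define also
$$\epsilon=n^{-1/2}(\varepsilon_t)_{t=1}^n,\quad e_K=y-X\theta_K,\quad r_K=e_K-\epsilon,\quad s_K=X^Te_K,\quad u_K=X^T\epsilon .$$
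With $\delta_K=\hat\theta_K-\theta_K$, the normal equations give
$$X^TX\delta_K=s_K,\qquad\hat\sigma_K^2=|e_K|^2-\delta_K^Ts_K.\tag{3}$$

### 5.1 Moment Bounds

**Lemma 1.** *Under Condition 1,*
$$\mathrm{Var}|e_K|^2\le\frac Cn,\quad\mathrm{Var}|r_K|^2\le\frac{C\Delta_K}n,\quad\mathbb E|X^Tr_K|^2\le\frac{CK\Delta_K}n,\quad\mathbb E(\epsilon^Tr_K)^4\le\frac{C\Delta_K^2}{n^2}.$$

**Proof.** The variance of a quadratic form in the innovations is at most $C$ times the squared Frobenius norm of its matrix. Hence, for any filters $a$ and $b$,
$$\mathrm{Var}\Big(\frac1n\sum_{t=1}^n(a*\varepsilon)_t(b*\varepsilon)_t\Big)\le\frac Cn\Big(\sum_j|a_j|\Big)^2\sum_jb_j^2 .$$
Baxter's (1962) inequality states that $\sum_{k\le K}|\theta_{K,k}-\varphi_k|\le C\sum_{k>K}|\varphi_k|$ for large $K$. So the filters that generate $\sqrt n\,e_K$ and $\sqrt n\,r_K$ are bounded in $\ell_1$. Since $\mathbb EX^Tr_K=0$, the first three bounds follow.

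The $t$-th entry of $\sqrt n\,r_K$ is linear in the innovations before time $t$. Its variance is $\Delta_K$, so its fourth moment is at most $C\Delta_K^2$. Burkholder's inequality gives the last bound. ∎

Put $U_K=nu_K^T\Gamma^{-1}u_K$, $V_K=ns_K^T\Gamma^{-1}s_K$ and $\bar\Delta_K=K^{-1}(1+\sum_{j=0}^{K-1}\Delta_j)$. Note that $\Delta_K\le\bar\Delta_K\to0$.

**Lemma 2.** *Under Condition 1, $U_K$ is non-decreasing in $K$. For $K\le n$,*
$$\mathbb E\big(\sqrt{U_K/K}-1\big)^2+\mathbb E\big(\sqrt{V_K/K}-1\big)^2\le C\bar\Delta_K .$$

**Proof.** For $F$ in the closed span of $\varepsilon_{-1},\varepsilon_{-2},\dots$, let $F_t$ be its time shift, and put $\mathcal U(F)=n^{-1/2}\sum_{t=1}^n\varepsilon_tF_t$. The map $\mathcal U$ is a linear isometry into $L^2$. The statistic $U_K$ is the sum of $\mathcal U(F)^2$ over any orthonormal basis of $\mathcal F=\mathrm{span}(Y_{-1},\dots,Y_{-K})$. This proves monotonicity. Define $U_K'$ in the same way from $\mathcal F'=\mathrm{span}(\varepsilon_{-1},\dots,\varepsilon_{-K})$.

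The squared distance from $\varepsilon_{-j}$ to $\mathcal F$ is at most $\Delta_{K-j}$. So the squared sines of the principal angles between $\mathcal F$ and $\mathcal F'$ sum to at most $\sum_{j<K}\Delta_j$. Using the principal vectors as bases, we get
$$\mathbb E\big(\sqrt{U_K}-\sqrt{U_K'}\big)^2\le2\sum_{j<K}\Delta_j .$$

Now $nU_K'=\sum_{j\le K}\sum_{s,t}\varepsilon_t\varepsilon_{t-j}\varepsilon_s\varepsilon_{s-j}$ has mean $nK$. Split it according to the number of distinct indices in a term. Among the terms with four distinct indices, different monomials are orthogonal and each occurs a bounded number of times. The same holds among those with three. Each of the $nK$ terms with $s=t$ shares an index with at most $4K$ others. Thus $\mathrm{Var}\,U_K'\le CK$, and so $\mathbb E(\sqrt{U_K'}-\sqrt K)^2\le C$.

This proves the bound for $U_K$. The bound for $V_K$ follows from $s_K=u_K+X^Tr_K$ and Lemma 1. ∎

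### 5.2 Small Eigenvalues in the Gaussian Case

In this subsection $Y$ is any centered stationary Gaussian process with summable autocovariances and $f_-\le f\le f_+$. Fix $\vartheta\in(0,1]$ and assume that $\rho:=n/p\ge1+\vartheta$. Constants depend only on $\vartheta$ and $f_\pm$. Both $p$ and a level $h$ are assumed to exceed a large constant of this kind, and we put $h_*=\min(h,p)$.

Let $N=2(n+p)+1$, and let $\nu_i=2\pi i/N$ for $|i|\le n+p$. For large $n$, the Fourier partial sum of $f$ of degree $n+p$ lies in $[0,2f_+]$. Taking its values at the $\nu_i$ as variances, we can realize the data as
$$Y_t=N^{-1/2}\sum_ig_ie^{\mathrm it\nu_i},\qquad g_{-i}=\bar g_i .$$
Here $g_0,\dots,g_{n+p}$ are independent centered Gaussian variables. The variable $g_0$ is real and the others are circular complex.

Divide $[-\pi,\pi]$ into the symmetric cells $I_j=\{\pi j/p\le|\omega|<\pi(j+1)/p\}$, $0\le j<p$, the last one being closed. Each cell contains at most $C\rho$ of the $\nu_i$. For a filter $b$, put
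$$\hat b(\omega)=\sum_kb_ke^{-\mathrm ik\omega},\qquad S_j(b)=p^{-1/2}\sup_{I_j}|\hat b|,\qquad\beta_j^2=\rho^{-1}\sum_{\nu_i\in I_j}|g_i|^2 .$$
If $b$ has length at most $2p$, then
$$|b|^2\le\sum_jS_j(b)^2\le C|b|^2.\tag{4}$$
The left side follows from Parseval's identity. For the right side, bound $\sup|\hat b|^2$ on each arc by $Cp\int(|\hat b|^2+p^{-2}|\hat b'|^2)$ over that arc, and sum.

Let $\ell=\lfloor\vartheta p/4\rfloor$, $p_1=p+\ell$ and $n_1=n-\ell$. Then $n_1-p_1\ge\vartheta n/4$. For $d\in\mathbb R^{p_1}$, define
$$Td=n^{-1/2}\big((d*Y)_t\big)_{\ell<t\le n}.$$
For a set $J$ of cells, define $T^J$ in the same way, keeping only the frequencies in those cells. Parseval's identity on $\mathbb Z_N$ gives
$$|T^Jd|^2\le\sum_{l\in J}\beta_l^2S_l(d)^2.\tag{5}$$

Let $q=\lceil3h\rceil$, $L=\lceil8eq/\vartheta\rceil$ and $J_j=\{l:|l-j|\le L\}$. The set $J_j$ has at most $Ch_*$ cells. Let $\mathcal C_j$ be the set of $d\in\mathbb R^{p_1}$ such that
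$$\max_lS_l(d)\ge e^h,\qquad|d|\le e^{3h},\qquad\sum_{l\notin J_j}S_l(d)^2\le h^{-4}.$$
Call cell $j$ *good* if $\max_{l\in J_j}\beta_l\le h$ and $|T^{J_j}d|\ge1$ for all $d\in\mathcal C_j$. Otherwise call it *bad*. This property depends only on the $g_i$ in the cells of $J_j$.

**Lemma 3.** *Each cell is bad with probability at most $\exp(-c\rho hh_*)$.*

**Proof.** Write $J=J_j$. A chi-square tail bound gives $\mathbb P(\max_{l\in J}\beta_l>h)\le\exp(-c\rho h^2)$. For $d\in\mathcal C_j$, put
$$\mathcal M(d)=\int\ln(1+|\hat d|^2/p)\,d\mu .$$

*Step 1: a lower bound on $\mathcal M$.* Regard $p^{-1/2}\hat d$ as a polynomial in $z=e^{-\mathrm i\omega}$, and let $F(z)$ be the positive part of the logarithm of its modulus. The function $F$ is subharmonic. Poisson majorization inside and outside the unit disc gives, for $|z|\le2$ off the circle,
$$F(z)\le p_1\ln_+|z|+3\int\frac{F(e^{\mathrm i\omega})}{|z-e^{\mathrm i\omega}|}\,d\mu(\omega).$$
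Average this over a disc of radius $r\le1$ centered at a point of the circle where $F\ge h$. The average of $|z-e^{\mathrm i\omega}|^{-1}$ is at most $2/r$. Hence $h\le p_1r+3\mathcal M(d)/r$. The choice $r=h_*/(4p)$ yields
$$\mathcal M(d)\ge hh_*/(24p).\tag{6}$$

*Step 2: a small ball bound.* The covariance matrix of $Td$ dominates $f_-/\rho$ times the $n_1\times n_1$ Toeplitz matrix with symbol $|\hat d|^2/p$. Szegő's inequality states that the Toeplitz determinant of order $n_1$ with a positive symbol $w$ is at least $\exp(n_1\int\ln w\,d\mu)$. Markov's inequality applied to $\exp(-\rho|Td|^2/(2f_-))$ therefore gives
$$\mathbb P(|Td|\le3)\le\exp(C\rho-n_1\mathcal M(d)/2).$$
The vector $(T-T^J)d$ is independent of $T^Jd$. By (5), its second moment is at most $Ch^{-4}\le1/2$. Thus
$$\mathbb P(|T^Jd|\le2)\le2\exp(C\rho-n_1\mathcal M(d)/2).\tag{7}$$

*Step 3: types.* For a shift $\omega_0\in[0,2\pi/p_1]$, put
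$$d^{(r)}=p_1^{-1/2}\hat d(\omega_0+2\pi r/p_1),\qquad0\le r<p_1 .$$
These are the coordinates of $d$ in an orthonormal basis of $\mathbb C^{p_1}$. The function $\omega_0\mapsto\sum_r\ln(1+|d^{(r)}|^2)$ has average at most $p_1\mathcal M(d)$, and Lipschitz constant at most $2p_1|d|^2$. So it is at most $p_1\mathcal M(d)+1$ at some point of a fixed grid of $Ce^{6h}$ shifts. Choose such a shift for each $d$.

Call $r$ *active* if its frequency, modulo $2\pi$, lies in a cell of $J$. Each cell contains at most two of these frequencies. Hence there are $R\le Ch_*$ active indices, and the other coordinates have squared norm at most $2h^{-4}$. Put $k_r=\lceil\frac12\ln(1+|d^{(r)}|^2)\rceil$ for active $r$, and $k_r=0$ otherwise. Then
$$\sum_rk_r\le p_1\mathcal M(d)/2+R+1,\qquad\sum_re^{-2k_r}|d^{(r)}|^2\le R+1.\tag{8}$$
The *type* of $d$ is the pair $(\omega_0,(k_r))$. There are at most $\exp(Ch+Ch_*\ln h)$ types.

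*Step 4: a net for each type.* Fix a type. Let $\mathcal A\le I$ be the Hermitian matrix of the second sum in (8). On real vectors this form has matrix $\mathrm{Re}\,\mathcal A=(\mathcal A+\bar{\mathcal A})/2$. Concavity of $\ln\det$ gives
$$\det\mathrm{Re}\,\mathcal A\ge\det\mathcal A=\exp\Big(-2\sum_rk_r\Big).$$

Let $\mathcal V\subset\mathbb R^{p_1}$ be spanned by the real and imaginary parts of the active basis vectors. Its dimension is at most $2R$, and $\mathrm{Re}\,\mathcal A$ is the identity on $\mathcal V^\perp$. Each $d$ of the given type is within $\sqrt2h^{-2}$ of $\mathcal V$. Its projection on $\mathcal V$ lies in the ellipsoid $\{x\in\mathcal V:x^T(\mathrm{Re}\,\mathcal A)x\le R+1\}$, which contains the unit ball of $\mathcal V$.

Take a maximal family of vectors of this type whose projections are $h^{-2}$-separated. It is a $4h^{-2}$-net for the type. By comparison of volumes, its size is at most
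$$\big(4h^2\sqrt{R+1}\big)^{2R}\exp\Big(\sum_rk_r\Big).$$

*Step 5: the union bound.* By (6) and (8), every point $d$ of this net satisfies
$$n_1\mathcal M(d)/2\ge\sum_rk_r-R-1+c\rho hh_* .$$
Sum (7) over each net and then over the types. The probability that $|T^Jd|\le2$ for some net point is at most
$$\exp\big(C(\rho+h+h_*\ln h)-c\rho hh_*\big)\le\exp(-c\rho hh_*/2).$$
When $\max_{l\in J}\beta_l\le h$, (4) and (5) give $\|T^J\|\le Ch$. Passing from the nets to all of $\mathcal C_j$ then changes $|T^Jd|$ by at most $C/h\le1$. ∎

The next lemma is deterministic. It says that an almost null vector must put weight on bad cells. Let $W_j=(1+\beta_j^2)1\{j\text{ is bad}\}$.

**Lemma 4.** *If $b\in\mathbb R^p$ and $|Zb|\le2e^{-2h}|b|$, then $|b|^2\le2\sum_jW_jS_j(b)^2$.*

**Proof.** Write $S_j=S_j(b)$. Fix a good $j$ with $S_j>0$. Let $\omega_0\ge0$ be a point in the closure of $I_j$ where the supremum defining $S_j$ is attained. With $m_0=\lfloor\ell/q\rfloor+1\ge\vartheta p/(4q)$, consider the filter with transform
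$$\Big(m_0^{-1}\sum_{r=0}^{m_0-1}e^{-\mathrm ir(\omega-\omega_0)}\Big)^q .$$
It has degree at most $\ell$, and its transform equals one at $\omega_0$. On $I_l$ with $|l-j|>L$, the modulus of the transform is at most
$$\Big(\frac p{m_0(|l-j|-1)}\Big)^q\le\Big(\frac L{e|l-j|}\Big)^q .$$
Put $a_r=1$ for $|r|\le L$, and $a_r=e^{-q}L/|r|$ otherwise. Then $\sum_ra_r^2\le Ch$ and $\sum_{|r|>L}a_r^2\le Che^{-6h}$. Since the cells are symmetric, the real or the imaginary part of this filter is a real filter $\chi$ with $|\hat\chi(\omega_0)|\ge1/2$ and $|\hat\chi|\le a_{l-j}$ on each $I_l$.

Let $d=\chi*b$, so that $S_l(d)\le a_{l-j}S_l$. The vector $2e^hd/S_j$ meets the first requirement in the definition of $\mathcal C_j$. Either it violates one of the other two, or its image under $T^{J_j}$ has norm at least one. In all cases,
$$S_j^2\le4e^{2h}\Big(|T^{J_j}d|^2+e^{-6h}|d|^2+h^4\sum_{l\notin J_j}S_l(d)^2\Big).$$

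Convolutions commute, so $Td$ is a restriction of $\chi*z$, where $z=Zb$ is extended by zeros. Together with (5), this gives
$$|T^{J_j}d|^2\le2\sum_la_{l-j}^2\int_{I_l}|\hat z|^2d\mu+2\sum_{l\notin J_j}a_{l-j}^2\beta_l^2S_l^2 .$$
Also $|d|^2\le\sum_la_{l-j}^2S_l^2$ by (4). Summing over the good cells,
$$\sum_{j\text{ good}}S_j^2\le Che^{2h}|Zb|^2+Che^{-4h}\sum_l(h^4+\beta_l^2)S_l^2 .$$
Recall that $\beta_l\le h$ for good $l$. By (4), for large $h$ the right side is at most $|b|^2/2+\sum_{l\text{ bad}}\beta_l^2S_l^2$. Add $\sum_{j\text{ bad}}S_j^2$ to both sides and use (4) again. ∎

**Lemma 5.** *For each integer $k\ge1$ there is a constant $\lambda_k\in(0,1]$ with the following property. For large $n$ and $p$, the matrix $G$ is almost surely invertible, and every deterministic unit vector $v\in\mathbb R^p$ satisfies*
$$\mathbb E\,v^TG^{-k}1\{G\le\lambda_k\}v\le e^{-\rho}.$$
*In particular, $\mathbb Ev^TG^{-k}v\le C_k$.*

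**Proof.** Let $\zeta$ be smooth and even, with $1_{[-1,1]}\le\zeta\le1_{[-2,2]}$. Put
$$H=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad\bar v=(0,v),\qquad b=\zeta(e^{2h}G^{1/2})v .$$
Then $\zeta(e^{2h}H)\bar v=(0,b)$. The vector $b$ satisfies the hypothesis of Lemma 4, and $|b|^2\ge v^T1\{G\le e^{-4h}\}v$. It remains to separate $W_j$ from $S_j(b)$.

Fix $j$, and let $g_J$ collect the $g_i$ in the cells of $J=J_j$. Obtain $g'$ from $g$ by replacing $g_J$ with an independent copy. Use primes for objects built from $g'$.

For $x=(z,d)\in\mathbb C^n\oplus\mathbb C^p$, put
$$\mathcal N_l(x)=N^{-1}\sum_{\nu_i\in I_l}\big(|\hat z(\nu_i)|^2+|\hat d(\nu_i)|^2\big),$$
so that $\sum_l\mathcal N_l(x)=|x|^2$. The identity $z^TZd=(nN)^{-1/2}\sum_ig_i\hat z(-\nu_i)\hat d(\nu_i)$ and the bound $N\le5n$ give
$$|(H-H')x|^2\le5|g_J-g_J'|^2\sum_{l\in J}\mathcal N_l(x).$$
By Fourier inversion, Duhamel's formula and Jensen's inequality,
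$$|b-b'|^2\le Ce^{4h}\int|(H-H')e^{\mathrm i\tau H'}\bar v|^2\,\varpi(d\tau),\tag{9}$$
where $\varpi$ is a probability measure that depends only on $h$ and $\zeta$.

Define
$$\mathcal Q_j(g)=S_j(b)^2+\sum_{l\in J_j}\int\mathcal N_l(e^{\mathrm i\tau H}\bar v)\,\varpi(d\tau).$$
Then $\sum_j\mathcal Q_j(g)\le Ch$ for every $g$. The event $\Omega=\{|g_J'|^2\le2\mathbb E|g_J|^2\}$ has probability at least $1/2$ and is independent of $g$. We have $\mathbb E|g_J|^2\le C\rho h$ and $S_j(b)\le S_j(b')+|b-b'|$. Hence, on $\Omega$,
$$S_j(b)^2\le Ce^{4h}(\rho h+|g_J|^2)\,\mathcal Q_j(g').$$

The variable $W_j$ is a function of $g_J$. The vector $g'$ is independent of $g_J$ and has the law of $g$. Therefore
$$\mathbb EW_jS_j(b)^2\le2\,\mathbb E1_\Omega W_jS_j(b)^2\le Ce^{4h}\,\mathbb E\big[W_j(\rho h+|g_J|^2)\big]\,\mathbb E\mathcal Q_j(g).$$
By the Cauchy-Schwarz inequality, the first expectation on the right is at most $C\rho h\,\mathbb P(j\text{ is bad})^{1/2}$. Sum over $j$ and use Lemmas 3 and 4 to get
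$$\mathbb Ev^T1\{G\le e^{-4h}\}v\le C\rho h^2e^{4h}e^{-c\rho hh_*}\le e^{-c\rho hh_*/2}.$$

Letting $h\to\infty$ proves invertibility. Finally, multiply by $e^{4k(h+1)}$ and sum over the integers $h\ge h_k$. If $h_k$ and $p$ are large in terms of $k$, the sum is at most $e^{-\rho}$. Take $\lambda_k=e^{-4h_k}$. ∎

### 5.3 Loss and Residual Variance in the Gaussian Case

In this subsection Condition 1 holds with Gaussian innovations. For a random vector $x$, write $|x|_{L^2}=(\mathbb E|x|^2)^{1/2}$.

**Lemma 6.** *Let $K\le n$, and let $x$ be an $\mathbb R^p$-valued polynomial of degree at most $r$ in the data. Then $|Dx|_{L^2}\le C_r\sqrt{p/n}\,|x|_{L^2}$. In particular, $\mathbb E\,\mathrm{tr}D^{2k}\le C_kp(p/n)^k$.*

**Proof.** We have $D_{kl}=\sum_{i,j}\mathcal T_{klij}(Y_iY_j-\mathbb EY_iY_j)$, where $\mathcal T_{klij}=n^{-1}1\{1\le i+k=j+l\le n\}$. Arrange $\mathcal T$ as a matrix, with $k$ among the row indices and $l$ among the column indices. By Schur's test, its norm is at most $\sqrt{p/n}$ if $i$ and $j$ are on the same side, and at most $p/n$ otherwise. Expressing the data in terms of a standard Gaussian vector multiplies these bounds by at most $f_+$.

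Now expand $x$ in Wiener chaos. The product formula (Nualart, 2006, Proposition 1.1.3) writes the product of two multiple integrals as a fixed linear combination of multiple integrals of contractions of their kernels. Here each contraction, summed over $l$, applies one of the matrices above, symmetrized in $i$ and $j$, to a kernel of $x$. The chaos isometry gives the first claim. For the second, apply the first $k$ times to each coordinate vector. ∎

Consider the range
$$K\ge n^{399/400},\qquad n\ge(1+\vartheta)p.\tag{10}$$
Define the normalized residual variance and loss by
$$A_K=\frac nK\big(\hat\sigma_K^{-2}-\sigma_K^{-2}\big),\qquad B_K=\frac nK\,\hat\sigma_K^{-4}|\delta_K|_\Gamma^2 ,$$
and set both equal to $+\infty$ if $G$ is singular. Let $\iota=(1,0,\dots,0)\in\mathbb R^p$ and $\Lambda x=-(x_1,\dots,x_K)-x_0\theta_K$. Then $\|\Lambda\|\le C$. The vector $w=G^{-1}\iota$ equals $\hat\sigma_K^{-2}(1,-\hat\theta_K)$, so
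$$\iota^Tw=\hat\sigma_K^{-2},\qquad\Lambda w=\hat\sigma_K^{-2}\delta_K.\tag{11}$$

**Lemma 7.** *In the range (10), for large $n$, we have $\mathbb EB_K\le C$. For each $\kappa>0$,*
$$\mathbb P(|A_K-1|>\kappa)+\mathbb P(|B_K-1|>\kappa)\le C_\kappa\big(K/n+\bar\Delta_K+n^{-1/5}\big).\tag{12}$$

**Proof.** Put $w_*=\Sigma^{-1}\iota$ and $w_1=-\Sigma^{-1}Dw_*$. Then $G(w-w_*-w_1)=-Dw_1$. Let $P=1\{G\le\min(\lambda_2,f_-/2)\}$. Lemmas 5 and 6 give
$$|(I-P)(w-w_*-w_1)|_{L^2}\le C/\rho,\qquad|Pw|_{L^2}+|Pw_*|_{L^2}\le Ce^{-\rho/2}.$$

To bound $Pw_1$, let $a\le1$ be the supremum of $|Px|_{L^2}/|x|_{L^2}$ over polynomials $x$ of degree at most two. The identity $Px=GP\Sigma^{-1}x-PD\Sigma^{-1}x$ gives $a\le a/2+C\rho^{-1/2}$. Since $|w_1|_{L^2}\le C\rho^{-1/2}$, we get $|Pw_1|_{L^2}\le C/\rho$. Hence $|w-w_*-w_1|_{L^2}\le C/\rho$.

Block inversion gives $\Sigma^{-1}=\sigma_K^2w_*w_*^T+\mathrm{diag}(0,\Gamma^{-1})$, with $w_*=\sigma_K^{-2}(1,-\theta_K)$. So $\Lambda w_*=0$ and $\Lambda w_1=\sigma_K^{-2}\Gamma^{-1}s_K$. Using also (3) and (11), we obtain
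$$\Lambda w=\sigma_K^{-2}\Gamma^{-1}s_K+\varrho,\qquad|\varrho|_{L^2}\le CK/n,\qquad\hat\sigma_K^{-2}=\frac{1+s_K^T\Lambda w}{|e_K|^2}.$$
The bound on $\mathbb EB_K$ follows from Lemma 2.

The same identities show that $A_K$ and $B_K$ are within $\kappa$ of one as soon as the four quantities
$$\sqrt{V_K/K}-1,\qquad\Delta_K,\qquad\sqrt{n/K}\,|\varrho|,\qquad(n/K)\big(|e_K|^2-\sigma_K^2\big)$$
are small enough in terms of $\kappa$. Their second moments are at most $C\bar\Delta_K$, $C\bar\Delta_K$, $CK/n$ and $Cn/K^2$, respectively. Chebyshev's inequality gives (12). ∎

**Lemma 8.** *If $K/n\to\gamma\in(0,1)$, then $\hat\sigma_K^{-2}-\mathbb E\hat\sigma_K^{-2}\to0$ in probability. Moreover,*
$$\limsup\mathbb E\hat\sigma_K^{-2}\le m(\gamma')\quad\text{for every }\gamma'\in(\gamma,1).$$
*Here $m$ is a finite function that does not depend on the process. There is an absolute constant $\gamma_1>0$ such that $m(x)\le1+1.2x$ for $x\le\gamma_1$.*

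**Proof.** Let $\bar\iota=(0,\iota)$. The variable $\hat\sigma_K^{-2}$ is the integral of $x^{-2}$ against the spectral measure of $H$ at $\bar\iota$. By Lemma 5, the integral of $x^{-4}$ has bounded expectation. So $\hat\sigma_K^{-2}$ can be approximated in $L^1$, to any accuracy and uniformly in large $n$, by $\bar\iota^T\zeta(H)\bar\iota$ with $\zeta$ smooth and compactly supported. The function $\zeta$ depends only on the accuracy, $\gamma$ and $f_\pm$. By Fourier inversion, the first claim follows if $\mathrm{Var}(\bar\iota^Te^{\mathrm i\tau H}\bar\iota)\to0$ for each $\tau$.

For $x=(z,d)$, put $[x]=\|\hat z\|_{L^4(\mu)}+\|\hat d\|_{L^4(\mu)}$. Parseval's identity and Hölder's inequality give
$$\sum_t\big|x^T(\partial H/\partial Y_t)x'\big|^2\le Cn^{-1}[x]^2[x']^2 .$$
Each block of $H$ is a convolution followed by restriction to an interval. By M. Riesz's theorem, such restrictions are uniformly bounded on $L^4(\mu)$. Thus $[Hx]\le C\Xi[x]$, where $\Xi=n^{-1/2}\sup_\omega|\sum_{t=1-K}^nY_te^{-\mathrm it\omega}|$. The Gaussian Poincaré inequality and Duhamel's formula bound the variance by $C\tau^2n^{-1}\mathbb Ee^{C|\tau|\Xi}$.

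By Bernstein's inequality, $\Xi$ is at most twice the corresponding maximum over a grid of $Cn$ frequencies. Each term in this maximum is the modulus of a Gaussian variable with bounded variance. Hence $\mathbb Ee^{C|\tau|\Xi}\le(\mathbb Ee^{2C|\tau|\Xi})^{1/2}\le C_\tau\sqrt n$, and the variance tends to zero.

For the second claim, define $m(x)=\limsup_n\mathbb E\hat\sigma_{\lfloor xn\rfloor}^{-2}$ for standard Gaussian white noise. It is finite by Lemma 5. For small $x$, (12) shows that $|A_{\lfloor xn\rfloor}-1|\le0.2$ with probability eventually above $1/2$. By the first claim, $m(x)\le1+1.2x$.

For general $f$, take an even trigonometric polynomial $f_1$ with $f_-/2\le f_1\le f$ and $\|f-f_1\|_\infty$ small. Write $Y=Y^{(1)}+Y^{(2)}$, where the two Gaussian processes are independent and have spectral densities $f_1$ and $f-f_1$. For fixed $x$, we have $\mathbb E|H^{(2)}x|^2\le C\|f-f_1\|_\infty|x|^2$. As in (9), it follows that
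$$\mathbb E\big|(\zeta(H)-\zeta(H^{(1)}))\bar\iota\big|^2\le C_\zeta\|f-f_1\|_\infty .$$
Choose $\zeta$ first and $f_1$ second. Then the values of $\mathbb E\hat\sigma_K^{-2}$ for $Y$ and for $Y^{(1)}$ are as close as we wish for large $n$.

By the Fejér-Riesz theorem, $Y^{(1)}$ is a finite moving average, with leading coefficient one, of a white noise with variance $\exp\int\ln f_1\,d\mu$. This variance tends to one as $f_1\to f$. For large $n$, every order $K$ residual sequence of $Y^{(1)}$ is an order $\lfloor\gamma'n\rfloor$ residual sequence of that noise. So $\hat\sigma_K^2$ for $Y^{(1)}$ is at least $\hat\sigma^2_{\lfloor\gamma'n\rfloor}$ for the noise, and the claim follows. ∎

### 5.4 General Innovations

Write $\mathbb P_g$ for probabilities under the model with the same coefficients and Gaussian innovations.

**Lemma 9.** *Suppose that Condition 1 holds and $K\le n$.*

1. *For each $\alpha>0$, $\|D\|=o_p(n^\alpha)$. If $K\le n^{1-\alpha}$, then $\|D\|=o_p(1)$.*
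2. *In the range (10), let $\Psi$ be any of $\pm A_K$ and $\pm B_K$. For $\kappa>0$, large $n$ and all real $x$,*
$$\mathbb P(\Psi>x+\kappa)\le\mathbb P_g(\Psi>x)+C_\kappa n^{-1/5}.$$

**Proof.** Write $Z=\sum_{i\le n}\varepsilon_iE_i$, where $E_i$ has entries $n^{-1/2}\psi_{t-k-i}$. We have $\|E_i\|\le n^{-1/2}\sum_{t=1-K}^n|\psi_{t-i}|$. Hence $\max_i\|E_i\|\le Cn^{-1/2}$ and $\sum_i\|E_i\|\le Cn^{1/2}$, so that $\sum_i\|E_i\|^3\le Cn^{-1/2}$.

Call a smooth function $\Phi$ on $n\times p$ matrices *regular* if its first three derivatives, along every direction of operator norm one, are everywhere at most $Cn^{1/10}$ in absolute value. Let $F$ be bounded, with three bounded derivatives. Replace the innovations by Gaussian ones, one at a time, and use Taylor's formula. For regular $\Phi$ this gives
$$|\mathbb EF(\Phi(Z))-\mathbb E_gF(\Phi(Z))|\le C_Fn^{3/10}\sum_i\|E_i\|^3\le C_Fn^{-1/5}.\tag{13}$$
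The passage to infinitely many replacements is justified by bounded convergence. We use (13) with smoothed step functions $F$ and three choices of $\Phi$.

First take $\Phi=\ln(1+\mathrm{tr}D^{2k})$ with $k>\max(15,2/\alpha)$, and put $a=e^{\Phi/(2k)}$. Then $\|Z\|\le Ca$. So the first two derivatives of $D$ have Schatten $2k$-norm at most $Cn^{1/(2k)}a$, and the third vanishes. By Hölder's inequality, $\Phi$ is regular. Under $\mathbb P_g$, Lemma 6 shows that $\Phi\le2\ln n$ with probability tending to one, and that $\Phi\to0$ in probability if $K\le n^{1-\alpha}$. Point 1 follows from (13).

Next let $\eta=n^{-1/50}$ and $\mathcal R=(G+\eta I)^{-1}$. We have $\|Z\mathcal R^{1/2}\|\le1$ and $\|\mathcal R^{1/2}\|\le\eta^{-1/2}$. So for $r\le3$ the $r$-th derivative of $\mathcal R$ has the form $\mathcal R^{1/2}\mathcal B_r\mathcal R^{1/2}$, with $\|\mathcal B_r\|\le C\eta^{-r/2}$. By Hölder's inequality, $\Phi=\ln\mathrm{tr}\,\mathcal R^{1000}$ is regular. Lemma 5 gives $\mathbb P_g(\Phi>2\ln n)\le C/n$. Hence, under both laws,
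$$G\ge\eta^{1/4}I\quad\text{with probability at least }1-Cn^{-1/5}.\tag{14}$$

Finally, express $A_K$ and $B_K$ through (11), and replace $w$ by $\mathcal R\iota$. The resulting functions are regular, because their derivatives are at most $C(n/K)\eta^{-7/2}\le Cn^{1/10}$. On the event in (14), $|w|\le\eta^{-1/4}$ and $|w-\mathcal R\iota|\le\eta^{1/2}$. The replacement then changes $A_K$ and $B_K$ by at most $C(n/K)\eta^{1/4}\le Cn^{-1/400}$. Point 2 follows from (13) and (14). ∎

Two consequences hold under Condition 1. First, (12) remains valid. Second, by Lemma 8,
$$\hat\sigma_K^{-2}-\mathbb E_g\hat\sigma_K^{-2}\to0\quad\text{in probability if }K/n\to\gamma\in(0,1).\tag{15}$$

### 5.5 Proof of Theorem 1

By passing to subsequences, we may assume that $K/n\to\gamma\in[0,1]$, and that $K$ stays on one side of $n^{399/400}$.

Suppose that $\gamma=0$. If $K\le n^{399/400}$, then $\|D\|=o_p(1)$ by Lemma 9. By (3), $|\delta_K|_\Gamma^2=(1+o_p(1))V_K/n$, and Lemma 2 applies. If $K>n^{399/400}$, then (12) shows that $A_K$ and $B_K$ tend to one in probability, and hence so does $\hat\sigma_K^2$. This proves Point 1, and also Points 2 and 3 when $\gamma=0$.

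Suppose that $\gamma\in(0,1)$. Lemmas 7 and 9 give $B_K=O_p(1)$. Since $\hat\sigma_K^2\le|y|^2=O_p(1)$, Point 2 follows.

For Point 3, let $\gamma\in(0,1]$. Choose $\gamma_2\in(0,1/3]$ so that $C_\kappa\gamma_2<1/2$ in (12), with $\kappa=1/4$ and $\vartheta=1$. Put $K'=\min(K,\lfloor\gamma_2n\rfloor)$ and $\gamma'=\lim K'/n\ge\gamma_2\gamma$. By (12) and (15), $A_{K'}\ge1/2$ with probability tending to one. On that event,
$$\hat\sigma_K^2\le\hat\sigma_{K'}^2\le1-\gamma'/3+o(1).$$
Lemmas 1 and 2 give $|e_K|^2\to1$ and $V_K/n\to\gamma$ in probability. By (3) and the Cauchy-Schwarz inequality, with probability tending to one,
$$|\delta_K|_\Gamma^2\ge\frac{(|e_K|^2-\hat\sigma_K^2)^2}{V_K/n}\ge\frac{\gamma_2^2\gamma}{32}.\qquad∎$$

### 5.6 Proof of Theorem 2

Fix $0<\alpha<\min(1/400,\lambda/(1+2\lambda))$. Put $M=\min(\bar K,\lfloor n^{1-\alpha}\rfloor)$ and $L^*=\min_{k\le\bar K}L_n(k)$. Every $\Delta_k$ is positive, so $nL^*\to\infty$. By (2), $\Delta_k\le Ck^{-2\lambda}$, and hence $\bar\Delta_k\le Ck^{-c}$. We treat the orders below and above $M$ separately.

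#### 5.6.1 Orders up to $M$

All error terms here are uniform in $k\le M$. We show that
$$Q_n(k)=(1+o_p(1))L_n(k),\qquad\hat\sigma_k^2\,\Pi(k/n)=|\epsilon|^2+(1+o_p(1))L_n(k).\tag{16}$$

Fix a small $\kappa>0$. Apply Lemma 2 and Chebyshev's inequality at the orders $\lceil(1+\kappa)^j\rceil$, and use the monotonicity of $U_k$ between them. With probability at least $1-C_\kappa k_0^{-c}$, we get $|U_k/k-1|\le C\kappa$ for all $k_0\le k\le M$. For $k\le k_0$ with $k_0$ fixed, $U_k+k=O_p(1)=o_p(nL^*)$. Thus $U_k/n=k/n+o_p(L_n(k))$.

Let $d_k=\theta_M-(\theta_k,0)$, so that $r_k=r_M+X_Md_k$. The first $k$ entries of $\Gamma_Md_k$ vanish, and $d_k^T\Gamma_Md_k=\Delta_k-\Delta_M$. Also $\|X_M^TX_M-\Gamma_M\|=o_p(1)$ by Lemma 9. With Lemma 1, this gives
$$|X_k^Tr_k|\le|X_M^Tr_M|+o_p(1)|d_k|=o_p(\sqrt{\Delta_k}),$$
$$|r_k|^2=(1+o_p(1))\Delta_k+O_p(\sqrt{\Delta_M/n})=\Delta_k+o_p(L_n(k)).$$
Lemma 1 also gives
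$$\sum_{k\le M}\mathbb E\Big(\frac{\epsilon^Tr_k}{L_n(k)}\Big)^4\le C\sum_{k\ge1}\max(k,nL^*)^{-2}\to0 .$$

It follows that $V_k/n=k/n+o_p(L_n(k))$ and $|e_k|^2=|\epsilon|^2+\Delta_k+o_p(L_n(k))$. By (3), both $|\delta_k|_\Gamma^2$ and $\delta_k^Ts_k$ equal $(1+o_p(1))V_k/n$. This proves the first part of (16), and shows that
$$\hat\sigma_k^2=|\epsilon|^2+\Delta_k-k/n+o_p(L_n(k)).$$
Multiplying by $\Pi(k/n)=1+(2+o(1))k/n$ proves the second part. If $\bar K=M$, the theorem follows from (16).

#### 5.6.2 Orders above $M$

Suppose that $\bar K>M$. Taking $k\asymp n^{1/(1+2\lambda)}$ shows that $L^*=o(n^{-2\alpha})$. In particular, $L^*$ is attained at an order $k\le M$.

For $k>M$, the fitted residual is orthogonal to the columns of $X_M$. Therefore
$$u_M=X_M^TX_{\bar K}\big((\hat\theta_k,0)-\theta_{\bar K}\big)-X_M^Tr_{\bar K}.$$
By Lemma 2, $|u_M|^2\ge cn^{-\alpha}$ with probability tending to one. By Lemma 9, $\|X_M\|=O_p(1)$ and $\|X_{\bar K}\|^2=o_p(n^\alpha)$. Moreover, $|r_{\bar K}|^2=O_p(L^*)$ and $|(\hat\theta_k,0)-\theta_{\bar K}|^2\le Q_n(k)/f_-$. Hence $\min_{M<k\le\bar K}Q_n(k)\ge n^{-2\alpha}$ with probability tending to one. Together with (16), this proves Point 1.

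For Points 2 and 3, it is now enough to show that $\hat k\le M$ with probability tending to one. By (16), the minimum of the criterion over $k\le M$ is $1+o_p(n^{-\alpha})$.

Let $\gamma_0=\min(\gamma_1/2,1/12)$ and $k_j=\lfloor1.1^{-j}\gamma_0n\rfloor$ for $j\ge0$. For the $O(\ln n)$ indices $j$ with $k_j>M$, consider the events
$$\Omega_j=\{\hat\sigma_{k_j}^{-2}\le1+1.3k_j/n\}.$$
For fixed $j$, $\mathbb P(\Omega_j)\to1$. This follows from (15) and Lemma 8, with $\gamma'=1.05\cdot1.1^{-j}\gamma_0$. Also $\Omega_j$ holds when $A_{k_j}\le1.3$, so (12) gives $\mathbb P(\Omega_j^c)\le C(1.1^{-j}+n^{-c})$ for all these $j$. Hence all the $\Omega_j$ hold together with probability tending to one.

Since $\hat\sigma_k^2$ is non-increasing in $k$, on this event $\hat\sigma_k^2\ge1-1.5k/n$ for all $M<k\le\gamma_0n$. With $x=k/n\le1/12$, the criterion is then at least
$$(1-1.5x)(1+2x)\ge1+x/4\ge1+n^{-\alpha}/4 .$$
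These orders are not selected, which proves Point 2.

For Point 3, put $\bar m=m((1+\gamma)/2)$ and $C_\gamma=4\bar m/\gamma_0^2$. By (15) and Lemma 8, $\hat\sigma_{\lfloor\gamma n\rfloor}^2\ge1/(2\bar m)$ with probability tending to one. The criterion is then at least $2$ for all $\gamma_0n<k\le\gamma n$, so these orders are not selected either. ∎
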